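# The Regularization Path of the Kernel Support Vector Machine with One Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of the support vector machine (SVM) is piecewise linear in the cost parameter. The known examples with exponentially many pieces use a number of predictors proportional to the sample size $n$. We show that with the radial (Gaussian) kernel one predictor is enough. For every $\gamma>0$ and odd $n\ge7$, there are $n$ points in an interval of length $O(n/\sqrt\gamma)$, with the classes separated by a threshold, whose path has at least $3^{(n-5)/2}$ pieces. In a second example, varying the cost alone produces every labeling of $n/4-2$ fixed test points. We then locate the transition between linear and exponential worst-case length on the line, for the powered exponential and Matérn families. In both it occurs at the Laplace kernel. For that kernel and the rougher members, $n$ distinct points never give more than $n$ pieces. For every smoother member, some data sets give $2^{\Omega(n)}$ pieces, with a Gram matrix of bounded condition number.

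**Keywords:** support vector machines, regularization path, radial kernel, Matérn kernel, lower bounds

## 1. Introduction

Consider $n$ training pairs $(x_i,y_i)$, with distinct inputs $x_i\in\mathbb R$ and labels $y_i\in\{-1,+1\}$, both of which occur. For a kernel $K(x,x')=k(x-x')$, the SVM fits $f=\beta_0+g$ by solving

$$\min_{\beta_0,\,g}\ \tfrac12\|g\|_K^2+C\sum_{i=1}^n[1-y_if(x_i)]_+ . \tag{1}$$

Hastie et al. (2004) compute the solution for all $C>0$ by moving from one linear piece to the next. In their experiments the number of moves was a small multiple of the size of the smaller class. On this evidence they estimated that the whole path costs about as much as one fit.

Gärtner et al. (2012) showed that this can fail. They constructed $n=2p+2$ points in $\mathbb R^p$ whose linear SVM path has order $2^{n/2}$ pieces. The growing dimension is essential to their example, because a linear function in fixed dimension can arrange the points about its margins in only polynomially many ways. Their result therefore leaves open the setting of the running example of Hastie et al.: a radial kernel on very few predictors.

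With one predictor there is reason for optimism. The Gram matrix has only $n-1$ free parameters, and for the radial kernel it is totally positive. Nevertheless, we find that the path can be longer than in the example of Gärtner et al. Table 1 summarizes the bounds.

| Kernel on the line | Largest possible number of pieces | Result |
|---|---|---|
| Radial, $\exp(-\gamma x^2)$ | at least $3^m$ for $n=2m+5$ | Theorem 1 |
| $\exp(-\gamma\lvert x\rvert^q)$ with $1<q\le2$; Matérn with $\nu>1/2$ | at least $2^m$ for $n=6m+4$, with bounded condition number | Theorem 6 |
| $\exp(-\gamma\lvert x\rvert^q)$ with $0<q\le1$; Matérn with $0<\nu\le1/2$ | at most $n$ | Theorem 8 |

*Table 1: Worst-case path length with one predictor. The kernel is fixed, and the range of the inputs may grow with $n$.*

The long paths also affect predictions. For the radial kernel, Theorem 2 gives $4m+8$ training points and $m$ test points such that every labeling of the test points is predicted by some value of $C$.

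Section 2 fixes notation. Section 3 treats the radial kernel, and Sections 4 and 5 treat the two sides of the transition. Earlier work and the limits of the examples are discussed in Section 6.

## 2. Problem Setup

All our kernels are even, continuous and strictly positive definite, with $k(0)=1$. The solution of (1) is $f(x)=\beta_0+\sum_ia_iy_ik(x-x_i)$, where $a$ solves

$$\min_a\ \tfrac12\sum_{i,j}a_ia_jy_iy_jk(x_i-x_j)-\sum_ia_i\quad\text{subject to}\quad 0\le a_i\le C,\quad\sum_iy_ia_i=0. \tag{2}$$

The multipliers of Hastie et al. are $\alpha_i=a_i/C$. A feasible $a$, together with some $\beta_0$, is optimal exactly when every index belongs to one of the sets

- $\mathcal L=\{i:y_if(x_i)<1,\ a_i=C\}$,
- $\mathcal E=\{i:y_if(x_i)=1\}$, the elbow,
- $\mathcal R=\{i:y_if(x_i)>1,\ a_i=0\}$.

The minimizer $a(C)$ is unique, continuous and piecewise linear. A *piece* is a maximal interval of $(0,\infty)$ on which it is affine. Each partition $(\mathcal L,\mathcal E,\mathcal R)$ is valid on an interval, so there are at most $3^n$ pieces.

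We call a point *active* if $a_i>0$. The active set is constant in the interior of a piece. To show that there are at least $N$ pieces, it is thus enough to find $N$ nondegenerate intervals of $C$ with constant, pairwise different active sets.

The *no-intercept* model has $\beta_0=0$ and omits the equality constraint in (2). Suppose that a reflection of the line exchanges the two classes. By uniqueness, the no-intercept solution then gives mirror points equal weights. It satisfies $\sum_iy_ia_i=0$, and so it also solves (2), with $\beta_0=0$.

We often use the following elementary fact. If the range of a continuous function on a compact interval contains a compact interval $J$, then some compact subinterval is mapped exactly onto $J$.

## 3. The Radial Kernel

**Theorem 1** *Let $k(x)=\exp(-\gamma x^2)$ and $m\ge1$. There are $2m+5$ labeled points, in an interval of length $O(m/\sqrt\gamma)$, whose path has at least $3^m$ pieces. The two leftmost points are negative and all the others are positive. For $\gamma=1/2$ the inputs can be dyadic rationals with $O(m)$ bits each.*

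**Theorem 2** *For the same kernel and every $m\ge1$, there are $4m+8$ training points and test points $z_1,\dots,z_m$, in an interval of length $O(m/\sqrt\gamma)$, with the following properties. As $C$ varies, the vector $(\operatorname{sign}f(z_j))_{j\le m}$ takes every value in $\{-1,+1\}^m$. The prediction at $z_m$ changes at least $3^{m-1}$ times.*

Both examples are chains of close pairs of points. Each pair has three states, according to whether its weight sits on the left point, the right point, or both. A small disturbance, controlled by $C$, enters at the left end. Each pair passes it on through an N-shaped function, so that one sweep of the input becomes three sweeps of the output.

By rescaling we take $k(x)=e^{-x^2/2}$. Let $D$ be a large integer and $\varepsilon=k(D)$. In this section $o(\cdot)$ and $O(\cdot)$ refer to $D\to\infty$, **uniformly in $m$ and all other variables**. In the end $D$ is an absolute constant.

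Fix $\zeta\in\{-1,+1\}$, and give site $j$ of the chain the label $y_j=\zeta^j$. We use $\zeta=1$ for Theorem 1 and $\zeta=-1$ for Theorem 2.

### 3.1 Initialization

We first place single points so that the fit is flat at each interior one.

**Lemma 3** *There are $0=c_0<\dots<c_{m+1}$, with consecutive gaps within $D^{-2}$ of $D$, and weights $M_j^*=1+O(\varepsilon)$, such that $F^*(x)=\sum_jy_jM_j^*k(x-c_j)$ satisfies*

$$y_jF^*(c_j)=1\quad(0\le j\le m+1),\qquad (F^*)'(c_j)=0\quad(1\le j\le m).$$

**Proof** Let the gaps $g_j=c_{j+1}-c_j$ range over the stated box. The Gram matrix is $I+O(\varepsilon)$ in the maximum row-sum norm. The first set of equations therefore determines $M^*_j=1+O(\varepsilon)$ as continuous functions of the gaps. For $0\le j\le m$ put

$$P_j=\zeta\sum_{i\le j<l}y_iy_lM_i^*M_l^*(c_l-c_i)k(c_l-c_i)=g_jk(g_j)(1+O(\varepsilon)).$$

On the faces $g_j=D\pm D^{-2}$ we have $P_j/(D\varepsilon)=1\mp1/D+o(1/D)$. Thus $P_j-D\varepsilon$ has opposite signs on the $j$th pair of opposite faces. By the Poincaré–Miranda theorem, these $m+1$ functions have a common zero in the box. There, $0=P_j-P_{j-1}=\zeta y_jM_j^*(F^*)'(c_j)$ for $1\le j\le m$. ■

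### 3.2 The Chain

Put $c_{-1}=-D$ and $\eta_j=(\varepsilon/8)^{j+2}$ for $j\ge-1$. Choose a power of two $\delta$ with $128(m+2)\le\eta_{-1}/\delta\le256(m+2)$. We place points as follows.

- Site $-1$, the *driver*, has a point $c_{-1}+\delta$ with label $\zeta$ and a point $c_{-1}-\delta$ with label $-\zeta$.
- Site $0$ has the single point $c_0+\zeta\eta_0$.
- Site $j$, for $1\le j\le m$, has the two points $c_j\pm\eta_j$.
- Site $m+1$ has the single point $c_{m+1}$.

Sites $0,\dots,m+1$ form the *chain*, and the points of site $j$ have label $y_j$. The proofs allow each point of a chain site $j$ to be moved by up to $\eta_j^2$. We can therefore round all the inputs to $O(m)$ bits.

Give both driver points the weight $s$, where

$$\frac{\eta_{-1}}{64\delta}\le s\le\frac{\eta_{-1}}{8\delta},\qquad\text{so that}\qquad 2(m+2)\le s\le32(m+2). \tag{3}$$

Give the chain points weights $w$, with sum $W$. Let $G$ be the sum of the kernels centered at the driver and chain points, each multiplied by its weight and label. With $x_*=-(m+10)D$, define

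$$F=G+R,\qquad R(x)=\begin{cases}-Wk(x-x_*)&\text{if }\zeta=1,\\-G(2x_*-x)&\text{if }\zeta=-1.\end{cases}$$

The remote term $R$ will take care of the intercept. For $x\ge-D-1$, every center in $R$ is at distance at least $(m+8)D$ from $x$. Hence

$$|R(x)|+|R'(x)|+|R''(x)|\le\eta_{m+1}^3(1+\|w\|_\infty). \tag{4}$$

We determine $w=w(s)$ by requiring, at every chain point $x$ with label $y$,

$$w_x\ge0,\qquad yF(x)\ge1,\qquad w_x\,(yF(x)-1)=0. \tag{5}$$

This is a linear complementarity problem. When the matrix of such a problem is positive definite, symmetric or not, the solution exists, is unique, and depends continuously on the constant term (Cottle et al., 1992).

To check definiteness, replace the two kernel functions of each pair by the left one and their divided difference. The resulting Gram matrix is $I+o(1)$ in operator norm. Changing back shows that the Gram matrix of the chain has least eigenvalue at least $\eta_m^2/4$. The term $R$ perturbs the matrix of (5) by at most $\eta_{m+1}^3$ in norm. So $w(s)$ is well defined and continuous.

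For each chain site define the mass and first moment

$$M_j=\sum_{x\text{ in site }j}w_x,\qquad d_j=\sum_{x\text{ in site }j}w_x(x-c_j),$$

and let $\Delta_j=M_j-M_j^*$. For the driver put $\Delta_{-1}=0$ and $d_{-1}=2s\delta$.

The driver contributes $O(\varepsilon)$ to $F$ and its first two derivatives. Applying (5) at an active point of a site of largest mass gives $\max_jM_j\le2$. At any chain site we then have $1\le M_j+O(\varepsilon)$. Thus every site has an active point, and the equality in (5) gives

$$M_j=1+O(\varepsilon). \tag{6}$$

In particular, $F'$ and $F''$ are $O(1)$ on $[-D-1,\infty)$.

We describe the state of site $j$ by

$$u_j=-\frac{\Delta_j}{D\eta_j},\qquad\sigma_j=\frac{d_j}{\eta_j}.$$

Always $|\sigma_j|\le1+o(1)$. If only the right point of a pair is active then $\sigma_j=1+o(1)$, and if only the left point is active then $\sigma_j=-1+o(1)$.

**Lemma 4** *Let $0\le j\le m+1$, and suppose that $|u_i|\le2$ for all $i<j$. Then*

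$$u_j=8\zeta(\sigma_{j-1}-u_{j-1})+o(1). \tag{7}$$

*If $1\le j\le m$, then for every $x$ between the two points of site $j$,*

$$y_jF'(x)=-D^2\eta_j\,(u_j+o(1)). \tag{8}$$

**Proof** Write $F-F^*=R+\sum_{i=-1}^{m+1}y_i\phi_i$, where $y_i\phi_i$ collects the terms from site $i$. With $t=x-c_i$, Taylor's formula gives

$$\phi_i(x)=(\Delta_i+d_it)\,k(t)+e_i(x). \tag{9}$$

Here $|e_i|+|e_i'|$ is $O(\eta_i^2)$ everywhere, and is at most $\eta_i^2k(t)^{0.95}$ for $|t|\ge D/3$. Put $N_i=\eta_i+|\Delta_i|/D$. Absorbing polynomial factors into the exponent, we get

$$|\phi_i(x)|+|\phi_i'(x)|\le N_i\,k(t)^{0.95}\qquad(|t|\ge D/3). \tag{10}$$

At $x=c_l$, with $l\ne i$, this is at most $N_i\varepsilon^{0.9(l-i)^2}$.

Each chain site $l$ has an active point within $2\eta_l$ of $c_l$, so $y_lF(c_l)=1+O(\eta_l)$. Subtracting $y_lF^*(c_l)=1$ gives

$$\Delta_l=-\sum_{i\ne l}y_ly_i\phi_i(c_l)+O(\eta_l). \tag{11}$$

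It follows that $N_l\le2\eta_l+\sum_{i\ne l}N_i\varepsilon^{0.9(l-i)^2}$.

For $i=j-r<j$, the hypothesis gives $N_i\le3\eta_j(8/\varepsilon)^r$. So for any $l\ge j$, the sites to the left of $j$ contribute at most

$$3\eta_j\sum_{r\ge1}(8/\varepsilon)^r\varepsilon^{0.9r^2}=O(\eta_j\varepsilon^{-0.1})$$

to this bound on $N_l$. The terms with $r\ge2$ add up to $o(\eta_j)$. The remaining sites contribute $o(1)\max_{i\ge j}N_i$. Taking the maximum over $l\ge j$, we obtain

$$\max_{l\ge j}N_l=O(\eta_j\varepsilon^{-0.1}). \tag{12}$$

By (10) and (12), the sites to the right of $j$ contribute $O(\eta_j\varepsilon^{0.8})$ to the value and derivative of $F-F^*$ at $c_j$. Up to $o(\eta_j)$, then, only sites $j-1$ and $j$ matter there.

Now $k(c_j-c_{j-1})=\varepsilon(1+o(1))$ and $\varepsilon\eta_{j-1}=8\eta_j$. Equation (9) therefore gives

$$\begin{aligned}\phi_{j-1}(c_j)&=8D\eta_j\,(\sigma_{j-1}-u_{j-1}+o(1)),\\ \phi_{j-1}'(c_j)&=-8D^2\eta_j\,(\sigma_{j-1}-u_{j-1}+o(1)).\end{aligned}$$

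The first formula and (11) prove (7). For (8), use the second formula together with $(F^*)'(c_j)=0$, $\phi_j'(c_j)=O(\eta_j)$ and $F'(x)=F'(c_j)+O(\eta_j)$. ■

### 3.3 The Path

Call a compact interval $I$ of values of $s$ *good at $j$* if $|u_i|\le2$ on $I$ for all $i<j$, and $u_j(I)=[-2,2]$.

**Lemma 5** *Some interval is good at $1$. For $1\le j\le m$, an interval that is good at $j$ contains three intervals that are good at $j+1$. On these, the active points of site $j$ are respectively the right point only, the left point only, and both points.*

**Proof** On the range (3), $\sigma_{-1}$ runs from $1/32$ to $1/4$, and $u_{-1}=0$. By (7), $\zeta u_0$ maps some subinterval onto $[1/2,3/2]$. Since $\sigma_0=\zeta+o(1)$, on that subinterval $u_1=8(1-\zeta u_0)+o(1)$. Its range contains $[-2,2]$, which proves the first claim.

Now let $I$ be good at $j$. Take a subinterval that $u_j$ maps onto $[1/2,3/2]$. By (8), $y_jF$ is strictly decreasing across the pair. The left point thus has $y_jF>1$ and is inactive, so $\sigma_j=1+o(1)$. By (7), $u_{j+1}$ takes the values $\pm4+o(1)$, and a further subinterval is good at $j+1$. The same argument with $[-3/2,-1/2]$ gives an interval on which only the left point is active.

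In particular, $\sigma_j$ comes close to both $1$ and $-1$ on $I$. Take a subinterval that $\sigma_j$ maps onto $[-1/2,1/2]$. Both points are active there, so $F$ has the same value at both. Rolle's theorem and (8) give $u_j=o(1)$. Again $u_{j+1}$ takes the values $\pm4+o(1)$, and a further subinterval is good at $j+1$. ■

The errors do not accumulate along the chain, because each step selects its intervals using the exact functions $u_j$ and $\sigma_j$. After $m$ steps we have $3^m$ nondegenerate intervals that are good at $m+1$, one for each assignment of states to the $m$ pairs.

### 3.4 The Intercept

It remains to turn solutions of (5) into solutions of (2). The intercept can move much more than the disturbances far down the chain, so it cannot be treated as a small error. When the chain has a single label, however, it only rescales the solution.

**Proof of Theorem 1** Take $\zeta=1$, and add a negative point at $x_*$. There are now $2m+5$ points. The negative ones are $x_*$ and $-D-\delta$.

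By (3) and (6), we have $2<W<s$. Also $F(x_*)=-W+o(1)$, and $F=o(1)$ at the driver points. Define

$$\mu=\frac2{1-F(x_*)}\in(0,1),\qquad f=1-\mu+\mu F,\qquad C=\mu s.$$

The weights of $f$ are $\mu w$ on the chain, $C$ on each driver point, and $\mu W$ on $x_*$. They lie in $[0,C]$, and their signed sum is zero. On the chain $f-1=\mu(F-1)$, so (5) gives the optimality conditions there. Moreover $f(x_*)=-1$, and $|f|<1$ at the driver points. Hence $f$ is the SVM solution at cost $C$.

The map $s\mapsto C$ is continuous. It is also injective: since $0<\mu W<C$, the solution at $C$ determines $\beta_0=1-\mu$, and hence $s=C/\mu$. The $3^m$ intervals of Section 3.3 thus become nondegenerate intervals of $C$ with different active sets. ■

### 3.5 Predictions at New Inputs

**Proof of Theorem 2** Take $\zeta=-1$. Add the mirror image of the driver and chain about $x_*$, with reversed labels, for a total of $4m+8$ points. The function $F$ is odd about $x_*$. It satisfies (5), its chain weights are less than $s$, and $|F|<1$ at the drivers. So $F$ is the SVM solution at $C=s$, and its intercept $\beta_0=0$ is unique.

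The function $F^*$ has opposite signs at the two points $(c_j+c_{j+1})/2\pm1/D$. Let $z_j$ be a zero between them. Then $k(z_j-c_j)$ is of order $\varepsilon^{1/4}$.

Consider an interval that is good at $m+1$, and evaluate $F=F-F^*$ at $z_j$. By (10), the sites $i<j$ contribute at most

$$3\eta_j\sum_{r\ge1}(8/\varepsilon)^r\varepsilon^{0.9(r+1/2)^2}=O(\eta_j\varepsilon).$$

By (10) and (12), the latter applied at $j+1$, the sites $i>j$ contribute $O(\eta_j\varepsilon^{0.9})$. Together with (4) and (9), this gives

$$F(z_j)=y_j\,k(z_j-c_j)\,D\eta_j\left(\tfrac12\sigma_j-u_j+o(1)\right).$$

Since $|u_{j+1}|\le2$, equation (7) gives $|\sigma_j-u_j|\le1/4+o(1)$. So $F(z_j)$ has sign $-y_j$ when only the right point of pair $j$ is active, and sign $y_j$ when only the left point is.

By Lemma 5 all $2^m$ combinations occur. The lemma also gives $3^{m-1}$ disjoint intervals that are good at $m$, and each contains a change of sign at $z_m$. ■

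## 4. Kernels Smoother than the Laplace Kernel

We now consider the powered exponential and Matérn kernels,

$$k(x)=e^{-|x|^q}\quad(0<q\le2),\qquad k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}|x|^\nu K_\nu(|x|)\quad(\nu>0).$$

Here $K_\nu$ is the modified Bessel function. The scale parameter is absorbed into the inputs. Both $q=1$ and $\nu=1/2$ give the Laplace kernel $e^{-|x|}$.

**Theorem 6** *Fix one of these kernels, with $q>1$ or $\nu>1/2$. For every $m\ge1$ there are $6m+4$ labeled points on the line whose path has at least $2^m$ pieces. The condition number of their Gram matrix is bounded by a constant depending only on the kernel.*

For $t\ge0$ let $\rho(t)=\lim_{D\to\infty}k(D+t)/k(D)$. If $q>1$, then $\rho(0)=1$ and $\rho(t)=0$ for $t>0$. For the Matérn kernel, $k(x)$ is asymptotic to a multiple of $x^{\nu-1/2}e^{-x}$, so $\rho(t)=e^{-t}$. In both cases of the theorem,

$$\rho(t+t')=\rho(t)\rho(t'),\qquad\rho(D)=o(k(D)). \tag{13}$$

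### 4.1 Folds

In place of pairs we use groups of three labeled points $t_1<t_2<t_3$. Two of them are fixed. The other, which is not $t_1$, is *marked*. Its position $b$ may vary in a compact interval $J$ that avoids the fixed points.

Define vectors $\mathbf u$ and $\mathbf v$ by $\mathbf u_i=\rho(t_i-t_1)$ and $\mathbf v_i=\rho(t_3-t_i)$. They describe how the group is affected by points far to its left, and how it affects points far to its right. Let $T_3=\mathbf u^T\mathbf K^{-1}\mathbf v$, where $\mathbf K$ is the Gram matrix of the three points. Let $T_2$ be the same expression with the marked point deleted from $\mathbf u$, $\mathbf v$ and $\mathbf K$. Block inversion gives

$$T_3=T_2+\frac{(\mathbf u_b-\hat u(b))(\mathbf v_b-\hat v(b))}{V(b)}. \tag{14}$$

Here $\mathbf u_b,\mathbf v_b$ are the marked entries, $\hat u,\hat v$ are the kernel interpolants of the entries at the fixed points, and $V(b)>0$ is the Schur complement.

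Let $F_0$ be the kernel interpolant of the labels at the two fixed points. Its two weights are positive. Give the marked point the label $+1$. We call the group a *fold* if

1. $F_0-1$ has opposite signs at the two ends of $J$, and
2. $T_2T_3<0$ for every $b\in J$.

**Lemma 7** *If a kernel of Theorem 6 has a fold, then the conclusion of that theorem holds.*

**Proof** We work without an intercept until the last step.

*Response of one fold.* Add an offset $\tau\mathbf u$ to the fitted values at the three points, and for now ignore the upper bounds on the weights. Suppose $\tau$ is small and the marked weight is held at zero. Then the fixed points are active, and the slack at the marked point is

$$F_0(b)-1+\tau(\mathbf u_b-\hat u(b)).$$

Given any small $\tau_0$, condition 1 lets us choose $b\in J$ so that this slack vanishes at $\tau_0$. By condition 2 and (14), its slope in $\tau$ is nonzero. So on one side of $\tau_0$ the marked point has positive slack, and on the other side it becomes active.

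The *output* $\sum_ia_iy_i\mathbf v_i$ has slope $-T_2$ on the first side and $-T_3$ on the second. It therefore has a strict local extremum at $\tau_0$. By compactness of $J$, there is $c\in(0,1)$ such that the following hold for all small $\tau_0$ and $\tau$:

- The slack or the weight of the marked point, according to the side, is at least $c|\tau-\tau_0|$.
- The output differs from its extreme value by between $c|\tau-\tau_0|$ and $|\tau-\tau_0|/c$.

Fix $S$ larger than all the weights that occur here, and let $C$ range over $[S,2S]$. The upper bounds then play no part in this response.

*Induction.* For a data set with rightmost point $x_{\max}$, put $\omega(C)=\sum_ia_i(C)y_i\rho(x_{\max}-x_i)$. We construct $3m+2$ points, a level $\ell$, and $2^m$ compact intervals in $[S,2S]$, such that:

- (a) On each interval, every point either is active throughout or has $y_if(x_i)>1$ throughout. Different intervals have different active sets.
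- (b) On each interval, $\omega-\ell$ takes both signs.

For $m=0$, take two points of opposite labels, so close that both weights equal $C$ on $[S,2S]$. Then $\omega$ is a nonzero multiple of $C$, and we take $\ell=\omega(3S/2)$.

For the inductive step, choose $\theta>0$ such that the range of $\omega-\ell$ contains $[-\theta,\theta]$ on every interval. In each interval select two subintervals, which $\omega-\ell$ maps onto $[c^2\theta/4,\theta]$ and onto $[-\theta,-c^2\theta/4]$.

Add a translate of the fold with $t_1=x_{\max}+D$, choosing $b$ for $\tau_0=k(D)\ell$. Let $D\to\infty$ with the old points fixed. By strong convexity the old weights converge to their former values, uniformly in $C$, so (a) persists for the old points. By (13), their contribution at the three new points is

$$k(D)\,\omega(C)\,\mathbf u+o(k(D)).$$

The minimizer of a strongly convex quadratic on a box is Lipschitz in the linear term. Up to $o(k(D))$, the new weights and slack are therefore those of the response above, with $\tau=k(D)\omega(C)$. For large $D$, the marked point is active on one of the two subintervals and has positive slack on the other. This proves (a).

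By (13), the new $\omega$ equals the output of the fold plus $o(k(D))$. Measure its deviation from the extreme value in units of $k(D)$. The deviation has the same sign on all the subintervals. On each of them, its size is at most $c\theta/4+o(1)$ somewhere, and at least $c\theta-o(1)$ somewhere else. Placing the new level at deviation $c\theta/2$ proves (b).

*Intercept and conditioning.* Finally, add a distant mirror image with reversed labels. Property (a) persists, and by Section 2 the solution now solves (2).

The diagonal blocks of the Gram matrix come from the initial pair and the folds. They lie in a compact set of positive definite matrices that does not depend on $m$. Since each successive distance can be taken as large as we please, the remainder of the matrix can be given arbitrarily small norm. ■

### 4.2 Examples of Folds

**Proof of Theorem 6** By Lemma 7, it suffices to exhibit a fold for each kernel.

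*Powered exponential, $q>1$.* Take positive fixed points at $\pm1$, so that

$$F_0(x)=\frac{k(x+1)+k(x-1)}{1+k(2)}.$$

We have $F_0(0)<2/e<1$ and $F_0(1)=1$. Since $k'(0)=0$, we also have $F_0'(1)<0$. Thus $J=[0,b_1]$ satisfies condition 1 when $b_1$ is just below $1$. Here $\mathbf u=(1,0,0)^T$ and $\mathbf v=(0,0,1)^T$, so

$$T_2=-\frac{k(2)}{1-k(2)^2}<0,\qquad T_3=\frac{k(1+b)k(1-b)-k(2)}{\det\mathbf K}>0.$$

The last inequality holds because $(1+b)^q+(1-b)^q<2^q$.

*Matérn, $\nu>1/2$.* We use three standard consequences of the expansions of $K_\nu$:

- $k'(x)/k(x)\to-1$ as $x\to\infty$;
- $1-k(t)=o(t)$ as $t\downarrow0$;
- $t^2/(1-k(t))\to4(\nu-1)_+$ as $t\downarrow0$.

Take fixed points $-h$ and $h$, with labels $-1$ and $+1$, and put the marked point at $b>h$. Write $\kappa=k(2h)$. Then

$$F_0(x)=\frac{k(x-h)-k(x+h)}{1-\kappa}.$$

For fixed $x>0$, this tends to infinity as $h\downarrow0$. For fixed $h$, it tends to zero as $x\to\infty$. It is therefore enough to show that $T_2T_3<0$ whenever $b$ is large and $h$ is small. We can then choose a large $B$, a small $h$ with $F_0(B)>1$, and $B'>B$ with $F_0(B')<1$, and take $J=[B,B']$.

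Up to positive factors, $\mathbf u$ and $\mathbf v$ are the values of $e^{-x}$ and $e^x$. Splitting these into even and odd parts gives

$$T_2=\frac{2\cosh^2h}{1+\kappa}-\frac{2\sinh^2h}{1-\kappa},$$

$$\hat u(b)=\cosh h\,\frac{k(b-h)+k(b+h)}{1+\kappa}-\sinh h\,\frac{k(b-h)-k(b+h)}{1-\kappa}.$$

The formula for $\hat v(b)$ has a plus sign between the two terms. Let $\Theta=1-2(\nu-1)_+$. As $(h,b)\to(0,\infty)$,

$$T_2\to\Theta,\qquad\hat u(b)/k(b)\to\Theta,\qquad\hat v(b)=O(k(b)),\qquad V(b)\to1.$$

Hence (14) becomes

$$T_3=T_2+(1-e^b\hat u(b))(1+o(1)). \tag{15}$$

Since $e^bk(b)\to\infty$, we get $T_3=-(\Theta+o(1))e^bk(b)$. This settles every case with $\Theta\ne0$, that is, every $\nu\ne3/2$.

For $\nu=3/2$ we have $k(x)=(1+|x|)e^{-|x|}$ and $1-\kappa=2h^2(1-4h/3+O(h^2))$. Thus $T_2=-4h/3+O(h^2)<0$. Direct substitution gives

$$e^b\hat u(b)=(1+b)T_2+2h\sinh h\cosh h\left(\frac1{1-\kappa}-\frac1{1+\kappa}\right)=1+bT_2+O(h^2),$$

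uniformly in $b$. By (15), $T_3=(1+o(1))\,b\,|T_2|>0$. ■

## 5. The Laplace Kernel and Rougher Kernels

Now suppose that

$$k(x)=\int e^{-t|x|}\,d\pi(t)\quad\text{for a probability measure }\pi\text{ on }(0,\infty). \tag{16}$$

This includes the Laplace kernel. It includes $e^{-|x|^q}$ for $q<1$, where $\pi$ is a positive stable law. It also includes the Matérn kernels with $\nu<1/2$, where $\pi$ has density proportional to $(t^2-1)^{-\nu-1/2}$ on $(1,\infty)$.

**Theorem 8** *For a kernel of the form (16) and any $n$ distinct labeled points on the line, the path has at most $n$ pieces. Every $\alpha_i=a_i/C$ is nonincreasing in $C$.*

The proof rests on a maximum principle. With $\mathbf K$ the Gram matrix, put

$$\mathbf Q=\mathbf K^{-1}-\frac{\mathbf K^{-1}\mathbf 1\mathbf 1^T\mathbf K^{-1}}{\mathbf 1^T\mathbf K^{-1}\mathbf 1}.$$

Then $\mathbf f^T\mathbf Q\mathbf f$ is the least value of $\|g\|_K^2$ among functions $\beta_0+g$ with fitted values $\mathbf f$. The minimizer has weights $a_i=y_i(\mathbf Q\mathbf f)_i$. The null space of $\mathbf Q$ consists of the constant vectors, so these weights satisfy $\sum_iy_ia_i=0$.

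**Lemma 9** *Applying a 1-Lipschitz function to the entries of $\mathbf f$ cannot increase $\mathbf f^T\mathbf Q\mathbf f$. Consequently*

$$(\mathbf Q\mathbf f)_i=\sum_{j\ne i}|Q_{ij}|(f_i-f_j). \tag{17}$$

**Proof** The matrix $\mathbf Q$ is continuous in $\mathbf K$, so we may assume that $\pi$ has finite support. The Fourier transform of $k$ is then $\hat k(\xi)=\sum_l2\pi_lt_l/(t_l^2+\xi^2)$. As a function of $\xi^2$, it has one simple zero between each two consecutive poles, and its derivative there is negative. Partial fractions give

$$\frac1{\hat k(\xi)}=A_0+A_1\xi^2+\sum_lB_l\frac{\xi^2}{\xi^2+r_l^2},\qquad A_0,A_1,B_l,r_l>0.$$

By Plancherel's formula,

$$\|g\|_K^2=A_0\int g^2+A_1\int(g')^2+\sum_l\frac{B_lr_l}4\iint(g(x)-g(x'))^2e^{-r_l|x-x'|}\,dx\,dx'.$$

If $\psi$ is 1-Lipschitz, replacing $g$ by $\psi(\beta_0+g)-\psi(\beta_0)$ increases none of these terms. This proves the first claim. Applying it with $\psi=|\cdot|$ to the difference of two coordinate vectors gives $Q_{ij}\le0$ for $i\ne j$. Since $\mathbf Q\mathbf 1=0$, (17) follows. ■

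**Proof of Theorem 8** We construct the path for increasing $C$. By symmetry, assume $\sum_iy_i\ge0$.

*The first piece.* Minimize $\frac12\mathbf p^T\mathbf Q\mathbf p-\mathbf y^T\mathbf p$ over $\mathbf p\le0$. Adding a positive constant to $\mathbf p$ does not increase the objective. We may therefore restrict to $\max_ip_i=0$, where the objective is coercive, and a minimizer exists. It satisfies $(\mathbf Q\mathbf p)_i=y_i$ where $p_i<0$, and $(\mathbf Q\mathbf p)_i\le y_i$ where $p_i=0$. In the second case (17) gives $(\mathbf Q\mathbf p)_i\ge0$, so $y_i=1$.

It follows that $\mathbf f=\mathbf 1+C\mathbf p$ satisfies the optimality conditions, with constant $\alpha_i=y_i(\mathbf Q\mathbf p)_i$, for all $C\le C_1=2/\max_i|p_i|$. At a minimum of $\mathbf p$ we have $p_i<0$ and $(\mathbf Q\mathbf p)_i\le0$, so the label there is $-1$. Thus at $C_1$ the elbow has at least two points, and $\mathcal R$ is empty.

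*Later pieces.* Suppose that at $C_\ell$ we have a solution with nonempty elbow $\mathcal E$ and with $\mathcal R$ empty. For $C\ge C_\ell$ solve

$$f_i=y_i\quad(i\in\mathcal E),\qquad(\mathbf Q\mathbf f)_i=Cy_i\quad(i\notin\mathcal E).$$

Proper principal submatrices of $\mathbf Q$ are positive definite. So this system has a unique solution $\mathbf f=\mathbf h+C\mathbf r$, which agrees with the given one at $C_\ell$. The vector $\mathbf h$ uniquely minimizes $\mathbf h^T\mathbf Q\mathbf h$ subject to $h_i=y_i$ on $\mathcal E$. Lemma 9, applied to truncation at $\pm1$, shows that all $|h_i|\le1$.

Follow this solution until the first value $C_{\ell+1}$, if there is one, at which another point attains $y_if_i=1$. Up to that value all $|f_i|\le1$. Indeed, a maximum above $1$ would have to occur at a negative point outside $\mathcal E$. There $(\mathbf Q\mathbf f)_i=-C<0$, contrary to (17). A minimum below $-1$ is excluded in the same way.

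For $i\in\mathcal E$, equation (17) now gives $y_i(\mathbf Q\mathbf f)_i\ge0$ and $y_i(\mathbf Q\mathbf h)_i\ge0$. Therefore

$$\alpha_i=y_i(\mathbf Q\mathbf r)_i+y_i(\mathbf Q\mathbf h)_i/C$$

is nonnegative and nonincreasing, and so stays in $[0,1]$. Our solution is thus optimal on $[C_\ell,C_{\ell+1}]$. At $C_{\ell+1}$ the elbow strictly grows and $\mathcal R$ is still empty. This can happen at most $n-2$ times after $C_1$, so there are at most $n-1$ breakpoints. ■

## 6. Discussion

The closest earlier result is that of Gärtner et al. (2012), who embed the dual of Goldfarb's deformed cube in a linear SVM. Their example also has only two points in one class. Mairal and Yu (2012) construct lasso paths with $(3^p+1)/2$ pieces by adding one predictor at a time. Both constructions use new coordinates to arrange the inner products they need. Here the kernel is prescribed, and only positions on a line and labels can be chosen.

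Multiplying the number of pieces by repeated folding is an old idea. It underlies the cubes of Klee and Minty (1972) and the depth separations for neural networks of Telgarsky (2016). What Sections 3 and 4 add is that standard kernels fold by themselves. When one point joins the elbow, the influence of the points on its left upon the points on its right can reverse sign.

Theorem 8 is built from familiar parts. Lemma 9 expresses the contraction property of Dirichlet forms; see Dellacherie et al. (2014) for its connection with inverse M-matrices. The monotonicity argument parallels the boundary lemma that Tibshirani and Taylor (2011) prove for the generalized lasso under diagonal dominance. Its role here is to show that the ranges of $q$ and $\nu$ in Theorem 6 cannot be enlarged.

Theorem 2 says that the classifiers along a single path can have VC dimension proportional to $n$. Whatever labels a validation set at $z_1,\dots,z_m$ carries, some $C$ classifies it perfectly. Balcan et al. (2023) prove a related pseudo-dimension lower bound for tuning the elastic net, which is linear in the number of predictors. Sharma (2026) shows that tuning the lasso by validation error is NP-hard. We make no such complexity claim for tuning with one predictor.

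Our examples are worst cases. Their inputs are finely tuned, and most of their pieces change the fit only slightly. They are consistent with the short approximate paths of Giesen et al. (2012), and they do not exclude smoothed bounds like those of Li and Singer (2018) for the lasso. If the data of Theorem 1 are rescaled to $[0,1]$, then $\gamma$ is of order $n^2$. Theorem 6 gives no bound on the range of its inputs.

Three questions remain open. We do not know the worst case when both the interval and $\gamma$ are fixed. For the radial kernel on the whole line, the base of the exponential growth lies between $\sqrt3$ and $3$, and we have not determined it. Finally, the proof of Theorem 8 is one-dimensional, and leaves the Laplace kernel in the plane undecided.

## References

Maria-Florina Balcan, Anh Tuan Nguyen, and Dravyansh Sharma. New bounds for hyperparameter tuning of regression problems across instances. In *Advances in Neural Information Processing Systems*, 2023.

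Richard Cottle, Jong-Shi Pang, and Richard Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

Claude Dellacherie, Servet Martínez, and Jaime San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012. arXiv:0903.4817.

Joachim Giesen, Jens Müller, Sören Laue, and Sascha Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems*, pages 2105–2113, 2012.

Trevor Hastie, Saharon Rosset, Robert Tibshirani, and Ji Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 5:1391–1415, 2004.

Victor Klee and George Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

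Yuanzhi Li and Yoram Singer. The well tempered lasso. arXiv:1806.03190, 2018.

Julien Mairal and Bin Yu. Complexity analysis of the lasso regularization path. In *International Conference on Machine Learning*, 2012.

Dravyansh Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

Matus Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

Ryan Tibshirani and Jonathan Taylor. The solution path of the generalized lasso. *Annals of Statistics*, 39(3):1335–1371, 2011.
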